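# Nonconvexity of the Output Level Sets Fixes the Worst-Case Margin of Static Correction Terms in Nonlinear Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marani, Filho, Feron and Laleg-Kirati learn the correction term of a contraction observer at one constant input and reuse it for all inputs, under a small-gain condition. This paper determines how far such an input-independent correction can go. Fix a globally Lipschitz output map $h$. Consider the plants with compact input set that admit an input-dependent correction which contracts at rate $c$ in the Euclidean metric, and whose input-dependent part has gain at most $\kappa$. We define an index $\alpha(h)$ that vanishes exactly when the level sets of $h$ are convex. If $\kappa\alpha(h)<c$, every such plant has a continuous static correction giving global exponential convergence. If $\kappa\alpha(h)>c$, the class contains a control-affine plant for which no continuous static correction gives global asymptotic stability. Continuous time-invariant dynamic corrections of any finite order also fail, under a properness condition. For an array of $d$ copies of such an output map, every well-posed deterministic causal input-independent correction needs a worst-case effort exponential in $d$. Finally, we construct planar examples on which the constant-metric contraction inequality gains almost nothing over the small-gain condition, while the true static margin is arbitrarily larger.

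## 1 Introduction

Most nonlinear observers consist of a copy of the plant and a correction term. Contraction theory [2, 3] reduces the design of this term to a matrix partial differential inequality (MPDI). Marani et al. [1] train a neural network and a constant metric $P$ on the MPDI. For plants with inputs, they train at one constant input and keep the correction static, so that the input enters only through the copy of the plant. Their Theorem 2 gives convergence at rate $c-l_\Phi\operatorname{cond}(P)$, where $c$ is the nominal contraction rate and $l_\Phi$ is the Lipschitz constant of the input-dependent part of the dynamics. The later distributed design [4] treats autonomous plants only. It is natural to ask how much of this loss is unavoidable.

The geometry of the output is known to matter in observer design. Constant-metric conditions were studied by Tsinias [5] for linear outputs and by Praly [6]. The closest earlier work is that of Sanfelice and Praly. They show that an observer with infinite gain margin requires geodesically convex output level sets [7], that local convergence does not [8], and that a geodesic monotonicity condition characterizes infinite gain margin for gradient corrections [9]. These necessary conditions concern a given metric and a special type of correction. They do not say how much nonconvexity an arbitrary correction tolerates, and they do not exclude convergence.

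The main contributions are the following, for any globally Lipschitz output map $h$ and the class of plants defined in Section 2.

- We identify the worst-case threshold $\kappa\alpha(h)=c$. Below it, a term that depends on the plant only through $h$ and $\kappa$ repairs the nominal correction (Theorem 1).
- Above it, one plant defeats every continuous static correction and every proper dynamic one (Theorem 2). No metric, Lyapunov function or gain bound is imposed on these corrections.
- For arrays of sensors above the threshold, we prove an exponential lower bound on the effort of deterministic causal corrections, which may be time-varying or discontinuous (Theorem 3 and Corollary 3).
- We show that the constant-metric MPDI can fall short of the threshold by an arbitrarily large factor (Theorem 4).

The proofs adapt several classical ideas. The index $\alpha$ is a relative of Michael's paraconvexity [10]. Lemma 1 uses the barycentric argument behind monotone extension [11]. The use of degree follows the obstructions to stabilization in [12, 13]. Theorem 3 is a resisting-oracle argument [14]. Theorem 4 builds a Zygmund-class function in the spirit of Kahane [15], and Lemma A2 uses Maurey's sampling method [16].

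Section 2 states the problem. Section 3 constructs the static correction and studies its robustness. Sections 4 and 5 prove the lower bounds, Section 6 gives examples, and Section 7 concludes.

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|A\|$ for the induced norm, and $\operatorname{He}\{A\}=\frac12(A+A^T)$. The level sets of $h$ are $M_y=h^{-1}(y)$. Expectation is $\mathbb E$. Inputs are measurable and solutions are absolutely continuous.

## 2 Preliminaries and Problem Statement

### 2.1 Contraction with an input-dependent correction term

Consider
$$\dot x=f(x,u),\qquad y=h(x),\qquad x\in\mathbb R^n,\ y\in\mathbb R^p,\ u\in\mathcal U. \tag{1}$$

**Assumption 1.** The map $h$ is $H$-Lipschitz on $\mathbb R^n$, the set $\mathcal U$ is compact, and $f$ is continuous.

**Assumption 2.** For given $c>0$ and $\kappa\ge0$, there are $\bar u\in\mathcal U$ and a continuous map $K(\hat x,y,u)$ such that, with $F(\hat x,y,u)=f(\hat x,u)+K(\hat x,y,u)$ and for all arguments:

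- (A2.1) $\langle F(\hat x,y,u)-F(x,y,u),\hat x-x\rangle\le-c|\hat x-x|^2$ and $K(x,h(x),u)=0$;
- (A2.2) $|K(\hat x,y,u)-K(\hat x,y,\bar u)|\le\kappa|h(\hat x)-y|$.

Let $\Sigma(h,c,\kappa)$ be the class of plants satisfying both assumptions. For $\mathcal C^1$ data, (A2.1) is the MPDI with $P=I$, together with its boundary condition. Any constant metric reduces to this case by a linear change of coordinates.

The nominal correction $k_0=K(\cdot,\cdot,\bar u)$ is the one that [1] learns. A typical member of the class is $f=f_0(x)+f_1(h(x),u)$, where $k_0$ solves the MPDI for $f_0$, $f_1(\cdot,\bar u)=0$, and $f_1(\cdot,u)$ is $\kappa$-Lipschitz. Here $K=k_0+f_1(y,u)-f_1(h(\hat x),u)$, and [1, Theorem 2] with $l_\Phi=\kappa H$ gives the rate $c-\kappa H$.

### 2.2 Problem statement

We ask for which $\kappa$ every plant in $\Sigma(h,c,\kappa)$ has a globally convergent observer
$$\dot{\hat x}=f(\hat x,u)+k(\hat x,y). \tag{2}$$

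**Definition 1.** A *configuration* is a nonconstant random vector $X$ taking finitely many values, all in one level set $M_y$. Put $z=\mathbb EX$ and $m_j=\mathbb E|X-z|^j$. The *nonconvexity index* of $h$ is
$$\alpha(h)=\sup_X\ |h(z)-y|\,\frac{m_1}{m_2}, \tag{3}$$
with $\sup\emptyset=0$. The same supremum over configurations with two equally likely values is denoted by $\beta(h)$.

**Proposition 1.** For every linear map $C$, $\alpha(h)\le\operatorname{Lip}(h-C)$. In particular $\beta(h)\le\alpha(h)\le H$. Moreover, $\alpha(h)=0$ if and only if all level sets are convex.

*Proof.* We have $h(z)-y=\mathbb E[(h-C)(z)-(h-C)(X)]$, whose norm is at most $\operatorname{Lip}(h-C)\,m_1$. The bound follows from $m_1^2\le m_2$. The last claim is immediate from (3). ∎

## 3 A static correction term below the threshold

### 3.1 Construction

**Lemma 1.** Let $a>\alpha(h)$ and $\Gamma=2+4H/a$. There is a continuous map $r:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$ such that $|r(\hat x,y)|\le\Gamma|h(\hat x)-y|$ and
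$$\langle r(\hat x,y),\hat x-x\rangle+|h(\hat x)-y|\,|\hat x-x|\le a|\hat x-x|^2\qquad\forall x\in M_y. \tag{4}$$

*Proof.* Put $a_0=(a+\alpha(h))/2$ and $\Gamma_0=1+H/a_0\le\Gamma/2$. Fix $(\hat x,y)$ with $\eta=|h(\hat x)-y|>0$.

*Step 1: one point.* We claim that some $v$ with $|v|\le\Gamma_0\eta$ satisfies
$$\langle v,\hat x-x\rangle+\eta|\hat x-x|-a_0|\hat x-x|^2\le0\qquad\forall x\in M_y. \tag{5}$$
By compactness of the ball, it suffices to treat finitely many $x$. By the minimax theorem, it then suffices to satisfy each convex combination of these inequalities.

So let $X$ take finitely many values in $M_y$, with $z,m_1,m_2$ as above. Put $t=|\hat x-z|$ and $\hat m_j=\mathbb E|\hat x-X|^j$. After minimizing over $v$, we must show
$$\eta\hat m_1-a_0\hat m_2\le\Gamma_0\eta t. \tag{6}$$
We may assume that the left side is positive. Since $\hat m_2=m_2+t^2$ and $\hat m_1\le\sqrt{\hat m_2}$, this gives $m_1\le\sqrt{\hat m_2}<\eta/a_0$. Using $\hat m_1\le m_1+t$ and $\eta\le|h(z)-y|+Ht$, we obtain
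$$\eta\hat m_1\le\eta t+\alpha(h)m_2+Htm_1\le\eta t+a_0\hat m_2+\frac{H}{a_0}\eta t.$$
This is (6).

*Step 2: a neighborhood.* The same $v$ satisfies both requirements of the lemma at all points near $(\hat x,y)$. The norm bound follows by continuity. Suppose that (4) fails along $(\hat x_j,y_j)\to(\hat x,y)$ and $x_j\in M_{y_j}$. Then $a|\hat x_j-x_j|<|v|+|h(\hat x_j)-y_j|$, so a subsequence of $(x_j)$ converges to some $x\in M_y$. The limit satisfies
$$\langle v,\hat x-x\rangle+\eta|\hat x-x|\ge a|\hat x-x|^2,$$
and $x\ne\hat x$ because $\eta>0$. This contradicts (5).

*Step 3: gluing.* Both requirements are convex in $v$. A partition of unity therefore gives a smooth $r$ on the open set $\{h(\hat x)\ne y\}$. Set $r=0$ elsewhere. The norm bound makes $r$ continuous. ∎

**Theorem 1.** Consider a plant in $\Sigma(h,c,\kappa)$ with $\kappa\alpha(h)<c$. Let $a>\alpha(h)$ satisfy $\lambda:=c-\kappa a>0$. With the static correction $k=k_0+\kappa r$, every solution of (1)–(2), for every input, satisfies
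$$|\hat x(t)-x(t)|\le e^{-\lambda t}|\hat x(0)-x(0)| \tag{7}$$
as long as $x$ is defined.

*Proof.* Put $e=\hat x-x$ and $y=h(x)$. Then
$$f(\hat x,u)+k_0(\hat x,y)-f(x,u)=F(\hat x,y,u)-F(x,y,u)+k_0(\hat x,y)-K(\hat x,y,u).$$
Assumption 2 yields
$$\langle f(\hat x,u)+k_0(\hat x,y)-f(x,u),e\rangle\le-c|e|^2+\kappa|h(\hat x)-y|\,|e|. \tag{8}$$
Adding $\kappa\langle r,e\rangle$ and using (4) gives $\frac12\frac{d}{dt}|e|^2\le-\lambda|e|^2$. ∎

**Remark 1.** Theorem 1 replaces $H$ by $\alpha(h)$ in the rate $c-\kappa H$, and it needs no bounded state set. For convex level sets it allows every $\kappa$. Its proof uses Assumption 2 only through (8).

### 3.2 Robustness to noise and learning errors

**Assumption 3.** There is $\sigma>0$ such that $\operatorname{dist}(x,M_y)\le|h(x)-y|/\sigma$ for all $x\in\mathbb R^n$ and $y\in\mathbb R^p$.

**Corollary 1.** In the setting of Theorem 1, let Assumption 3 hold and let $k_0$ be $\kappa_y$-Lipschitz in $y$. Suppose that $\dot x=f(x,u)+w$ and that the observer receives $y_e=h(x)+v$, with $|w|\le\bar w$ and $|v|\le\bar v$. Suppose also that it uses a correction within $\bar\varepsilon$ of $k$ along the trajectory. Then
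$$|e(t)|\le e^{-\lambda t/2}|e(0)|+C(\bar\varepsilon+\bar w+\bar v),$$
where $C$ depends only on $c,\kappa,\kappa_y,a,H,\sigma$.

*Proof.* Put $\eta=|h(\hat x)-y_e|$. By (8),
$$\tfrac12\tfrac{d}{dt}|e|^2\le-c|e|^2+\kappa\big[\eta|e|+\langle r(\hat x,y_e),e\rangle\big]+\big(\bar\varepsilon+\bar w+(\kappa+\kappa_y)\bar v\big)|e|.$$
Choose $x'\in M_{y_e}$ with $|x-x'|\le\bar v/\sigma$, and put $e'=\hat x-x'$. By (4) and $\eta\le H|e'|$, the bracket is at most $a|e'|^2+(1+\Gamma)H|e'|\bar v/\sigma$. Since $|e'|\le|e|+\bar v/\sigma$, Young's inequality bounds the right side by $-\frac\lambda2|e|^2+C'(\bar\varepsilon+\bar w+\bar v)^2$. The comparison lemma concludes. ∎

## 4 An obstruction above the threshold

### 4.1 The extremal plant

Let $M_{y_0}$ meet the ball $\{|x|\le D\}$, where $D>0$, and let $\Lambda\ge c$. Let $\operatorname{sat}:\mathbb R^p\to\mathbb R^p$ be smooth, bounded, $1$-Lipschitz and equal to the identity on the ball of radius $HD$. Consider
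$$\dot x=Ax+B\operatorname{sat}(h(x)-y_0)+b, \tag{9}$$
with input $u=(A,B,b)$ in the compact convex set
$$\mathcal U=\{\operatorname{He}\{A\}\preceq-cI,\ \ \|A\|\le\Lambda,\ \ \|B\|\le\kappa,\ \ |b|\le\Lambda D\}.$$

This plant is control-affine and $(\Lambda+\kappa H)$-Lipschitz in $x$. All sufficiently large balls about the origin are invariant for all inputs. It belongs to $\Sigma(h,c,\kappa)$, with
$$K=B\big[\operatorname{sat}(y-y_0)-\operatorname{sat}(h(\hat x)-y_0)\big],\qquad\bar u=(-cI,0,0),\qquad k_0=0.$$
From now on, write $\eta(\hat x)=|\operatorname{sat}(h(\hat x)-y_0)|$. This function is $H$-Lipschitz, vanishes on $M_{y_0}$, and satisfies $\eta(0)=|h(0)-y_0|$.

**Lemma 2.** Let $x\in M_{y_0}$, $|x|\le D$ and $e=\hat x-x\ne0$. Suppose that $w\in\mathbb R^n$ satisfies
$$\langle w,e\rangle\le-c|e|^2+\kappa\eta(\hat x)|e|,\qquad|w|\le(\Lambda-\kappa H)|e|. \tag{10}$$
Then some $u\in\mathcal U$, a Borel function of $(\hat x,w)$, gives $f(x,u)=0$ and $f(\hat x,u)=w$.

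*Proof.* Put $s=\operatorname{sat}(h(\hat x)-y_0)$ and $B=\kappa es^T/(|e||s|)$, with $B=0$ if $s=0$. The vector $v=w-Bs$ satisfies $\langle v,e\rangle\le-c|e|^2$. Since $\eta(\hat x)\le H|e|$, it also satisfies $|v|\le\Lambda|e|$. Take
$$A=\frac{\langle v,e\rangle I+ve^T-ev^T}{|e|^2},\qquad b=-Ax.$$
Then $Ae=v$ and $\operatorname{He}\{A\}\preceq-cI$. The matrix $A$ is a multiple of $I$ plus a skew matrix of norm $|v_\perp|/|e|$, where $v_\perp$ is the component of $v$ orthogonal to $e$. Hence $\|A\|=|v|/|e|\le\Lambda$. ∎

### 4.2 Failure of static and dynamic correction terms

We allow the correction to have a state $\xi\in\mathbb R^q$, with $q\ge0$:
$$\dot{\hat x}=f(\hat x,u)+k(\hat x,\xi,y),\qquad\dot\xi=g(\hat x,\xi,y), \tag{11}$$
where $k$ and $g$ are continuous.

**Definition 2.** Observer (11) is *proper* if the set $\{(\hat x,\xi):|\hat x|\le R,\ |k|\le R,\ g=0\}$ is bounded for each $y$ and $R$. It is *convergent* if, whenever $f(x,u)=0$, system (11) with the constant signals $u$ and $y=h(x)$ has a nonempty compact globally asymptotically stable set contained in $\{x\}\times\mathbb R^q$. An equilibrium of such a system with $\hat x\ne x$ is called *false*.

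Static corrections are proper. So are corrections with an input-to-state stable filter, and integral corrections $k=k_1(\hat x,y)+K_I\xi$ with $K_I$ injective. Convergence is required only when the plant is at rest, and no rate is required. A convergent observer has no false equilibrium.

**Theorem 2.** Let $h$ be globally Lipschitz and $\kappa\alpha(h)>c$. After a translation of the state, there is a plant (9) in $\Sigma(h,c,\kappa)$ for which no proper observer (11), of any order, is convergent. In particular, no continuous static correction is convergent.

*Proof.* Choose a configuration $X$ in some $M_{y_0}$ with $\kappa|h(z)-y_0|m_1>cm_2$, and translate so that $z=0$. Let $x_1,\dots,x_N$ be its values, $D=\max|x_i|$ and $d_0=\min|x_i|$. We have $d_0>0$ because $h(0)\ne y_0$. The function
$$\psi(\hat x)=c\,\mathbb E|\hat x-X|^2-\kappa\eta(\hat x)\,\mathbb E|\hat x-X|$$
is negative at $0$. Choose $0<\rho\le d_0/2$ such that $\psi<0$ on $\{|\hat x|\le\rho\}$, and set
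$$\delta=d_0/4,\qquad R=27cD^2/\rho,\qquad\Lambda=R/\delta+\kappa H. \tag{12}$$
This fixes the plant. Note that $R\ge54cD$.

Suppose that a proper observer is convergent. Fix $y=y_0$ and consider the compact set
$$Z=\{(\hat x,\xi):|\hat x|\le2D,\ |k|\le R,\ g=0\}.$$
Write $e_i=\hat x-x_i$, so that $|e_i|\le3D$ on $Z$.

*Step 1: absence of false equilibria.* At a point of $Z$ with $|e_i|\ge\delta$,
$$\langle k,e_i\rangle<c|e_i|^2-\kappa\eta(\hat x)|e_i|. \tag{13}$$
Otherwise $w=-k$ satisfies (10) with $x=x_i$, and Lemma 2 produces a false equilibrium.

*Step 2: averaging.* We claim that
$$\hat x\ne0\quad\text{and}\quad\langle k,\hat x\rangle\le\tfrac13R|\hat x|\qquad\text{on }Z. \tag{14}$$
Since $\mathbb EX=0$, the number $\langle k,\hat x\rangle$ is the weighted average of the numbers $\langle k,e_i\rangle$.

If $|\hat x|\le\rho$, then $|e_i|\ge\delta$ for all $i$. So (13) gives $\langle k,\hat x\rangle<\psi(\hat x)<0$, which proves both claims.

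Now let $|\hat x|>\rho$. A term with $|e_i|\ge\delta$ is at most $9cD^2=R\rho/3$, by (13). A term with $|e_i|<\delta$ is at most $R\delta$, and in that case $|\hat x|>d_0-\delta=3\delta$. Every term is thus at most $R|\hat x|/3$.

*Step 3: a homotopy.* The input $(-cI,0,cx_1)$ holds the plant at $x_1$. The corresponding observer vector field is $V_0=(G,g)$, where $G=k-ce_1$. Choose $T>0$ with $|\xi|<T$ on $Z$, and define
$$\Omega=\{|\hat x|<2D,\ |k|<R,\ |\xi|<T\},\qquad V_\tau=\big((1-\tau)G-\tau\hat x,\ g\big),\quad\tau\in[0,1].$$
A zero of $V_\tau$ in $\overline\Omega$ belongs to $Z$. By (14), it has $\hat x\ne0$. Hence $\tau<1$ and $G=t\hat x$ for some $t\ge0$. If this zero lies on $\partial\Omega$, one of two cases occurs.

- $|\hat x|=2D$. Then $|e_1|\ge D\ge\delta$, so (13) gives $\langle G,e_1\rangle<0$. But $\langle t\hat x,e_1\rangle\ge t(4D^2-2D^2)\ge0$.
- $|k|=R$. Then $k=t\hat x+ce_1$ gives $t|\hat x|\ge R-3cD$. Thus $\langle k,\hat x\rangle\ge(R-6cD)|\hat x|>R|\hat x|/3$, contrary to (14).

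So no $V_\tau$ vanishes on $\partial\Omega$, and $V_1$ has no zero in $\overline\Omega$. Homotopy invariance gives $\deg(V_0,\Omega,0)=0$.

*Step 4: contradiction.* By convergence, every zero of $V_0$ has $\hat x=x_1$, and hence $k=0$. It therefore lies in $Z$ and in $\Omega$. Lemma A1 gives $\deg(V_0,\Omega,0)=(-1)^{n+q}$, a contradiction. ∎

**Remark 2.** The rate in Theorem 1 is also sharp for estimates of the form (7). Take any configuration centered at $0$ and a corresponding plant (9). Start (2) at $\hat x=0$ and hold the plant at $x_i$, using $A=-cI$ and the matrix $B$ of Lemma 2. Differentiating the square of (7) at $t=0$ gives
$$-\langle k(0,y_0),x_i\rangle-c|x_i|^2+\kappa\eta(0)|x_i|\le-\lambda|x_i|^2.$$
Averaging removes $k$. Thus a rate $\lambda$ attainable on the whole class satisfies $\lambda\le c-\kappa\alpha(h)$.

### 4.3 The margin in terms of the Lipschitz constant

Theorem 2 may use a large $\Lambda$. The next result controls the Lipschitz constant of the whole plant. Let $L^*$ be the supremum of those $L$ for which every plant that satisfies Assumption 1 and (A2.1), and is $L$-Lipschitz in $x$, has a convergent continuous static correction.

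**Corollary 2.** Let Assumption 3 hold, let $\alpha(h)>0$, and put $\chi=H/\sigma$. In every dimension,
$$\frac1{6\chi}\,\frac{cH}{\alpha(h)}\le L^*\le1110\,\chi\,\frac{cH}{\alpha(h)}.$$

*Proof. Lower bound.* Put $\tilde f(x)=f(x,u)+cx$. By (A2.1), $\langle\tilde f(x')-\tilde f(x),x'-x\rangle\le0$ whenever $h(x')=h(x)$. Some level set has two points, so $L\ge c$ and $\tilde f$ is $2L$-Lipschitz.

Let $y=h(x)$, let $x'$ be a point of $M_y$ nearest to $\hat x$, and put $e=\hat x-x$. Then $|x'-x|\le2|e|$, and
$$\langle\tilde f(\hat x)-\tilde f(x),e\rangle\le\langle\tilde f(\hat x)-\tilde f(x'),e\rangle+\langle\tilde f(x')-\tilde f(x),\hat x-x'\rangle\le6L|\hat x-x'|\,|e|.$$
So (8) holds with $k_0=0$ and $\kappa=6L/\sigma$. The proof of Theorem 1 applies when $L<c\sigma/(6\alpha(h))$.

*Upper bound.* Take two equally likely points $\pm x_1$, with $|x_1|=D$, whose ratio in (3) is $\beta_0>0$. Put $\kappa=3c/\beta_0$ and $\rho=\beta_0D/(2H)\le D/2$. For $|\hat x|\le\rho$ we have $\eta(\hat x)\ge\beta_0D/2$ and $\mathbb E|\hat x-X|\ge D$. Hence $\psi(\hat x)\le\frac54cD^2-\frac32cD^2<0$.

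The proof of Theorem 2 applies, and (12) gives $\Lambda+\kappa H=222cH/\beta_0$. Thus $L^*\le222cH/\beta(h)$. Lemma A2 finishes the proof. ∎

## 5 A lower bound for causal correction terms

A topological obstruction does not cover discontinuous or time-varying designs, and it does not exclude convergence from almost every initial condition. This section gives a quantitative bound that applies to those designs.

**Definition 3.** A *causal correction* is a deterministic rule that computes $k(t)$ from $t$ and the histories of $\hat x$ and $y$ on $[0,t]$. It is *well posed* if $\dot{\hat x}=f(\hat x,u)+k(t)$ has exactly one solution on each $[0,T]$, for each input, continuous signal $y$ and initial estimate. Its *effort* up to time $t$ is $\int_0^t|k|$.

Let $\nu$ be a probability measure on $M_{y_0}\cap\{|x|\le D\}$, and suppose that $\mu:=\kappa|h(0)-y_0|/D-c>0$. Define
$$\ell=c+\kappa H,\qquad\omega=\frac{8\ell^2}{\mu},\qquad\theta=\frac{\mu^2}{16\ell^2},\qquad Q=\sup_{\zeta\in\mathbb R^n}\nu\big\{x:|x-\zeta|\le(1-\tfrac\theta4)D\big\}.$$
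Note that $\mu\le\ell$, so $\theta\le1/16$.

**Theorem 3.** Consider plant (9) with $\Lambda=3\omega+\kappa H$, a well-posed causal correction, an initial estimate with $|\hat x(0)|\le D$, and a number $J\ge D$. For all $x$ outside a set of $\nu$-measure at most $13JQ/(\theta D)$, there is an input that holds the plant at $x$ and gives
$$|\hat x(t)-x|\ge\tfrac{31}{32}D\qquad\text{as long as}\quad\int_0^t|k|<J.$$

*Proof. Step 1: a model value that does not reveal $x$.* Let $x\in M_{y_0}$, $|x|\le D$, and suppose that $e=\hat x-x$ satisfies $|e|^2\ge(1-\theta)D^2$. We show that $w=-\omega\hat x$ satisfies (10).

Put $s=|\hat x|$. Since $|e|\ge D/2$, we have $|w|\le3\omega|e|$. Next, $2\langle\hat x,e\rangle=s^2+|e|^2-|x|^2\ge s^2-\theta D^2$ and $\kappa\eta(\hat x)\ge(c+\mu)D-\kappa Hs$. Together with $|e|\le D+s$, these give
$$-\langle w,e\rangle\ge\frac{4\ell^2s^2}{\mu}-\frac{\mu D^2}4,\qquad c|e|^2-\kappa\eta(\hat x)|e|\le|e|(\ell s-\mu D).$$
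If $\ell s\le\mu D/2$, the first quantity is at least $-\mu D^2/4$ and the second is at most $-\mu D^2/4$. Otherwise $D<2\ell s/\mu$ and $|e|\le3\ell s/\mu$. Then the first is at least $3\ell^2s^2/\mu$ and the second is at most $3\ell^2s^2/\mu$. In both cases (10) holds.

*Step 2: a curve independent of $x$.* Let $\gamma$ be the observer's solution for $y\equiv y_0$ and $u\equiv(-\omega I,0,0)$, so that $\dot\gamma=-\omega\gamma+k$. Let $T_J\le\infty$ be the first time its effort reaches $J$.

From $\frac d{dt}|\gamma|\le-\omega|\gamma|+|k|$ we get $\omega\int_0^{T_J}|\gamma|\le D+J$. So $\gamma$ has length at most $D+2J$ on $[0,T_J)$. It is covered by balls of radius $\theta D/4$ whose number is at most
$$1+\frac{4(D+2J)}{\theta D}\le\frac{13J}{\theta D}.$$
Discard every $x$ within $(1-\theta/4)D$ of one of their centers. The discarded set has at most the stated measure. Every remaining $x$ satisfies $|\gamma(t)-x|\ge(1-\theta/2)D$ on $[0,T_J)$.

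*Step 3: the input.* Fix a remaining $x$. Since $(1-\theta/2)^2\ge1-\theta$, Step 1 and Lemma 2 give a measurable input with $f(x,u(t))=0$ and $f(\gamma(t),u(t))=-\omega\gamma(t)$ for $t<T_J$. Afterwards, use $(-cI,0,cx)$.

The plant rests at $x$ and its output is $y_0$. By causality and uniqueness, $\hat x=\gamma$ until the effort reaches $J$. Finally, $1-\theta/2\ge31/32$. ∎

To bound $Q$, we use the following fact. If $v$ is a unit vector and $\zeta\in\mathbb Rv$, then
$$\langle x,v\rangle^2\ge|x|^2-|x-\zeta|^2. \tag{15}$$

**Corollary 3.** Let $\kappa\alpha(h)>c$, and let $h^{(d)}(x^1,\dots,x^d)=(h(x^1),\dots,h(x^d))$. There are $c_0>0$ and $\Lambda$, independent of $d$, with the following property. For all large $d$, after a translation, Theorem 3 applies to a plant in $\Sigma(h^{(d)},c,\kappa)$ with $J=De^{c_0d}$ and exceptional measure at most $e^{-c_0d}$.

*Proof.* Take the centered configuration $X$ from the proof of Theorem 2, and let $D_0=\max|X|$. Since $m_1\le\sqrt{m_2}$, we have $\kappa|h(0)-y_0|>c\sqrt{m_2}$. The map $h^{(d)}$ is $H$-Lipschitz. With $D^2=(1+\delta)dm_2$ and the output value $(y_0,\dots,y_0)$, we get
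$$\mu=\frac{\kappa|h(0)-y_0|}{\sqrt{(1+\delta)m_2}}-c.$$
Thus $\mu$ and $\theta$ do not depend on $d$, and they have positive limits as $\delta\to0$. Fix $\delta>0$ with $\mu>0$ and $(1-\theta/4)^2(1+\delta)\le1-2\delta$.

Let $\nu$ be the law of $d$ independent copies of $X$, conditioned on $\big||x|^2-dm_2\big|\le\delta dm_2$. For large $d$ this event has probability at least $1/2$. On it, $|x-\zeta|\le(1-\theta/4)D$ implies $\langle x,v\rangle^2\ge\delta dm_2$, by (15). Hoeffding's inequality gives $Q\le4\exp(-\delta dm_2/(2D_0^2))$. Take $c_0=\delta m_2/(6D_0^2)$. ∎

## 6 Examples

### 6.1 Two output maps with explicit thresholds

*Range measurement.* For $h(x)=|x|$, two antipodal points give $\alpha(h)=H=1$. The small-gain margin $\kappa H<c$ therefore cannot be enlarged in the worst case by any continuous static or proper dynamic correction.

*A nearly linear measurement.* For $n\ge2$ and $\varepsilon>0$, let $h(x',x_n)=x_n+\varepsilon\sqrt{1+|x'|^2}$. Proposition 1 gives $\alpha(h)\le\varepsilon$. Antipodal points of the sphere $\{x_n=0,\ |x'|=D\}$ have ratio $\varepsilon(\sqrt{1+D^2}-1)/D$, which tends to $\varepsilon$. Hence $\alpha(h)=\varepsilon$, and the threshold is $\kappa=c/\varepsilon$. The small-gain condition stops at $c/\sqrt{1+\varepsilon^2}$.

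This threshold also separates two regimes of effort for plant (9).

- If $\kappa\varepsilon<c$, Theorem 1 gives total effort at most $\kappa\Gamma H|e(0)|/\lambda$, with constants independent of $n$.
- If $\kappa\varepsilon>c$, fix $D$ with $\mu>0$ and let $\nu$ be uniform on the sphere above. By (15) and the spherical cap bound [19, Lemma 2.2], $Q\le2e^{-\theta(n-1)/8}$. Theorem 3 then forces effort $De^{\theta(n-1)/16}$ for all but an exponentially small fraction of the true states on that sphere.

### 6.2 The MPDI can miss the threshold by any factor

One could try to improve on [1] by imposing the MPDI for all inputs during training. The next example shows that this may gain almost nothing. Consider
$$\dot x_1=-cx_1+\kappa u\,h(x),\qquad\dot x_2=-cx_2,\qquad|u|\le1. \tag{16}$$
This plant belongs to $\Sigma(h,c,\kappa)$, with $\bar u=0$ and $k_0=0$.

**Theorem 4.** For each $\varepsilon\in(0,1)$ there is a smooth $h:\mathbb R^2\to\mathbb R$, with no critical point and with connected level sets, such that the following hold for (16).

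1. If $\kappa<c/(1+\varepsilon)$, then [1, Theorem 2] applies with $k=0$ and $P=I$.
2. If $\kappa\ge c/(1-\varepsilon)$, there are no $k\in\mathcal C^1$, constant $P\succ0$ and $c'>0$ such that $k(x,h(x))=0$ and
$$\operatorname{He}\Big\{P\Big[\frac{\partial f}{\partial\hat x}(\hat x,u)+\frac{\partial k}{\partial\hat x}(\hat x,y)\Big]\Big\}\preceq-c'P \tag{17}$$
for $u=\pm1$, $y=0$ and $\hat x\in[0,2\pi]\times\{0\}$.
3. If $\kappa<c/\varepsilon$, a continuous static correction gives global exponential convergence for all inputs.

*Proof. Construction.* Put $\varepsilon_0=\varepsilon/6$ and $\phi_0=0$. A bar denotes the mean over $[0,2\pi]$. Given a smooth $2\pi$-periodic $\phi_j$ with $\max|\phi_j'|<1$, set
$$\phi_{j+1}=\phi_j+\pi_j,\qquad\pi_j(t)=\frac{\varepsilon_0}{N_j}\big(1-\phi_j'(t)^2\big)\sin N_jt,\qquad E_j=\overline{\phi_j'^2}.$$
As the integer $N_j$ tends to infinity, $\pi_j'-\varepsilon_0(1-\phi_j'^2)\cos N_jt\to0$ uniformly. By the Riemann–Lebesgue lemma,
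$$E_{j+1}-E_j\to\tfrac12\varepsilon_0^2\,\overline{(1-\phi_j'^2)^2}\ge\tfrac12\varepsilon_0^2(1-E_j)^2.$$
Also, $|s|+\varepsilon_0(1-s^2)<1$ whenever $|s|<1$. We can therefore choose $N_j$, at least twice the preceding frequency, such that
$$\max|\phi_{j+1}'|<1,\qquad|\pi_j''|\le2\varepsilon_0N_j,\qquad E_{j+1}\ge E_j+\tfrac14\varepsilon_0^2(1-E_j)^2.$$
After finitely many steps we obtain a function $\phi$ with
$$|\phi'|<1,\qquad\phi(0)=\phi(2\pi)=0,\qquad\overline{|\phi'|}\ge\overline{\phi'^2}\ge1-\varepsilon.$$
Let $h(x)=\phi(x_1)+\varepsilon x_2$. It is $(1+\varepsilon)$-Lipschitz, and (16) has arbitrarily large invariant rectangles. This proves item 1.

*Item 2.* Take the $(1,1)$ entry of (17) at $\hat x=(t,0)$, with the worse sign of $u$:
$$\big(-c+\kappa|\phi'(t)|\big)P_{11}+\frac{d}{dt}\big[Pk((t,0),0)\big]_1\le-c'P_{11}.$$
Both endpoints of the segment lie in $M_0$, where $k(\cdot,0)$ vanishes. Averaging gives $c'\le c-\kappa(1-\varepsilon)\le0$, a contradiction.

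*Item 3.* For a configuration $X$, we have $h(z)-y=\phi(z_1)-\mathbb E\phi(X_1)$. Put $s=\sqrt{m_2}$. The bound $|\pi_j|\le\varepsilon_0/N_j$ and Taylor's formula give
$$|h(z)-y|\le\varepsilon_0s\sum_j\min\Big\{\frac2{N_js},\,N_js\Big\}\le4\sqrt2\,\varepsilon_0s\le\varepsilon s.$$
Here the terms with $N_js\le\sqrt2$ and those with $N_js>\sqrt2$ each sum to at most $2\sqrt2$. Thus $\alpha(h)\le\varepsilon$, and Theorem 1 applies. ∎

## 7 Conclusion

For every globally Lipschitz output map, the worst-case margin of a continuous static correction over the class $\Sigma(h,c,\kappa)$ is $\kappa=c/\alpha(h)$. On this class, the small-gain margin of [1] can be enlarged by the factor $H/\alpha(h)$ and no further, even with proper dynamic corrections. Reaching this margin may require giving up the constant-metric MPDI in favor of the derivative-free inequality (4).

The lower bounds are worst-case statements, and the extremal plant has $n^2+np+n$ inputs. Theorems 1 and 2 do not decide the equality case $\kappa\alpha(h)=c$ or the margin for control-affine plants with fewer inputs. For time-varying and discontinuous corrections, we have proved a lower bound on effort, not impossibility.

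## References

1. Y. Marani, I. Filho, E. Feron, T.-M. Laleg-Kirati. Integrating deep learning and contraction theory for robust nonlinear state estimation via unsupervised scientific machine learning. arXiv:2607.19926, 2026.
2. W. Lohmiller, J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica* 34, 1998.
3. P. Bernard, V. Andrieu, D. Astolfi. Observer design for continuous-time dynamical systems. *Annual Reviews in Control* 53, 2022.
4. Y. Marani, K. H. Johansson. Distributed learning-based contraction observer for interconnected autonomous nonlinear systems. arXiv:2612.16833, 2026.
5. J. Tsinias. Further results on the observer design problem. *Systems & Control Letters* 14, 1990.
6. L. Praly. On observers with state independent error Lyapunov function. IFAC NOLCOS, 2001.
7. R. G. Sanfelice, L. Praly. Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part I). arXiv:1412.6730.
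8. R. G. Sanfelice, L. Praly. Same title, Part II. arXiv:1606.05834.
9. R. G. Sanfelice, L. Praly. Same title, Part III. arXiv:2102.08340.
10. E. Michael. Paraconvex sets. *Math. Scand.* 7, 1959.
11. H. Debrunner, P. Flor. Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* 15, 1964.
12. R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser, 1983.
13. M. A. Krasnosel'skii, P. P. Zabreiko. *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.
14. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
15. J.-P. Kahane. Trois notes sur les ensembles parfaits linéaires. *Enseign. Math.* 15, 1969.
16. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–81.
17. A. R. Teel, L. Praly. A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions. *ESAIM COCV* 5, 2000.
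18. H. Amann. A note on degree theory for gradient mappings. *Proc. Amer. Math. Soc.* 85, 1982.
19. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

## Appendix A: Technical Lemmas

**Lemma A1** (classical; see [13]). Let a continuous vector field $V$ on $\mathbb R^N$ have a nonempty compact globally asymptotically stable set. Then $\deg(V,\Omega,0)=(-1)^N$ for every bounded open set $\Omega$ containing all zeros of $V$.

*Proof.* The converse Lyapunov theorem [17] gives a smooth function $W$, tending to $+\infty$ at infinity, with $\langle\nabla W,V\rangle<0$ outside the stable set. On a large sphere, $V$ is therefore linearly homotopic to $-\nabla W$ without zeros. The gradient of a coercive $\mathcal C^1$ function with bounded critical set has degree $1$ on large balls [18]. Excision concludes. ∎

**Lemma A2.** Under Assumptions 1 and 3, $\alpha(h)\le5(H/\sigma)\beta(h)$.

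*Proof.* Put $\vartheta=\beta(h)/\sigma$. The midpoint of any $x,x'\in M_y$ is within $\vartheta|x-x'|/2$ of $M_y$. Let $X_0$ be a configuration in $M_y$, with mean $z$, and put $s_0=\sqrt{m_2}$. We claim that $\operatorname{dist}(z,M_y)\le5\vartheta s_0$. This is trivial if $\vartheta\ge1/5$, so assume $\vartheta<1/5$.

Let $X_j'$ be an independent copy of $X_j$, and let $X_{j+1}$ be a point of $M_y$ nearest to $(X_j+X_j')/2$. Write $s_j^2=\mathbb E|X_j-\mathbb EX_j|^2$. The midpoint has mean $\mathbb EX_j$ and standard deviation $s_j/\sqrt2$. The projection moves it by at most $\vartheta s_j/\sqrt2$ in $L^2$. Hence
$$s_{j+1}\le\frac{1+\vartheta}{\sqrt2}\,s_j,\qquad|\mathbb EX_{j+1}-\mathbb EX_j|\le\frac{\vartheta s_j}{\sqrt2}.$$
Since $\operatorname{dist}(\mathbb EX_j,M_y)\le s_j\to0$, summation gives
$$\operatorname{dist}(z,M_y)\le\frac{\vartheta s_0}{\sqrt2-1-\vartheta}\le5\vartheta s_0.$$
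Thus $|h(z)-y|\le5H\vartheta\sqrt{m_2}$, and the lemma follows from $m_1\le\sqrt{m_2}$. ∎
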